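# Scale-free Collaborative Protocols with Individually Chosen Gains: Rigidity, Undecidability and an Exact Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether discrete-time agents that run different scale-free protocols still synchronize when they share a network. We first consider the partial-state protocol of Nojavanzadeh, Liu, Saberi and Stoorvogel. For controllable single-input agents with an eigenvalue on the unit circle and a common observer gain, any two distinct stabilizing feedback gains make some directed ring diverge. For multi-input agents, compatibility of gains reduces to finitely many trace identities if all eigenvalues lie on the unit circle. It is undecidable in general, even on undirected graphs. We give a protocol of the same order and message size in which only the observer gain must be shared. Finally, for any finite family of detectable linear time-invariant agent–protocol pairs, we give a necessary and sufficient condition for synchronization of outputs and messages on all graphs with a directed spanning tree.

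## 1 Introduction

A synchronization protocol for a multi-agent system (MAS) is called scale-free if it is computed from the agent model alone and works for every number of agents and every graph with a directed spanning tree. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] constructed such protocols for discrete-time agents by letting neighbors exchange a protocol state. Related designs cover saturation [2], communication delays [3] and disturbances [4]. Agents for which the exchange can be dropped are identified in [5].

The protocol of [1] for partial-state coupling contains a feedback gain $K$ and an observer gain $H$. Any stabilizing choice works, but all agents make the same choice. This remains so in the heterogeneous designs of [1], which first reduce the agents to a common model. Since the design needs no network information, it is natural to let each agent carry it out alone. We ask whether the resulting protocols, each of them scale-free, can share a network.

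For heterogeneous MAS, a common internal model is necessary [6]. Sufficient conditions have been obtained from Nyquist-type tests [7], relaxed passivity [8] and matrix phases [9]. Loss of consensus as a network grows is studied in [10]. The closest work we know is that of Rödönyi [11], who used the joint spectral radius of transfer matrices to characterize string stability of heterogeneous cascades. We use the same quantity in Section 3. There the graph may contain cycles, and the difficulty is to count closed-loop eigenvalues on the unit circle.

Call a family of protocols **compatible** if every mixture of them synchronizes on every graph with a directed spanning tree. Our results are as follows.

- **Rigidity.** Let the agents have an eigenvalue on the unit circle and a common $H$. For controllable single-input agents, two instances of the protocol of [1] are compatible if and only if their feedback gains are equal. With several inputs, almost every change of $K$ is incompatible with the original (Theorem 1).
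- **A finite test.** If all eigenvalues of the agent lie on the unit circle, either the separation of the closed-loop spectrum found in [1] survives on every graph, or some ring diverges. Finitely many identities decide which (Theorem 2).
- **Undecidability.** For certain fixed agents, no algorithm decides compatibility of two gains on directed graphs, or of four gains on undirected graphs (Theorem 3).
- **A redesign.** A protocol of the same order and message size allows arbitrary stabilizing feedback gains when $H$ is common (Theorem 4).
- **An exact condition.** For finitely many detectable linear time-invariant agent–protocol pairs, we characterize synchronization of outputs and messages on all graphs with a directed spanning tree (Theorem 5). To our knowledge, this is the first exact condition in this generality.

### Notations and definitions

We write $x^+$ for $x(k+1)$ and $\operatorname{sr}M$ for the spectral radius of $M$. The joint spectral radius of a finite family is
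$$\operatorname{jsr}\{M_\sigma\}=\lim_{\ell\to\infty}\max_{\sigma_1,\dots,\sigma_\ell}\|M_{\sigma_\ell}\cdots M_{\sigma_1}\|^{1/\ell}.$$
A rational matrix is *stable* if it has no pole in $|z|\ge1$ or at infinity. We use two elementary facts. If $\operatorname{tr}M^k$ is bounded in $k$, then $\operatorname{sr}M\le1$. An exponential polynomial whose bases have modulus at least one tends to zero only if it vanishes identically.

A graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ denotes an edge from $j$ to $i$. Put $d_{in}(i)=\sum_ja_{ij}$. As in [1], the row stochastic matrix $D=[d_{ij}]$ is given by
$$d_{ij}=\frac{a_{ij}}{1+d_{in}(i)}\quad(j\ne i),\qquad d_{ii}=\frac1{1+d_{in}(i)}.$$
The set of $N$-node graphs with a directed spanning tree is $\mathbb G^N$. For these graphs, $1$ is a simple eigenvalue of $D$, and the other eigenvalues lie in the open unit disc.

The *directed ring of weight* $a$ has $N\ge2$ nodes and only the weights $a_{i,i-1}=a$, with indices modulo $N$. Its matrix is $D=(I+aS)/(1+a)$, where $S$ is the cyclic shift. Thus $D\to S$ as $a\to\infty$.

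## 2 Homogeneous MAS with Individually Chosen Gains

Consider identical agents
$$x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i, \tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$.

**Assumption 1.** *$(A,B)$ is stabilizable, $(C,A)$ is detectable, and $\operatorname{sr}A\le1$.*

Agent $i$ produces a message $\rho_i$ and receives
$$\zeta_i=y_i-\sum_jd_{ij}y_j,\qquad \hat\zeta_i=\rho_i-\sum_jd_{ij}\rho_j. \tag{2}$$
Let $\Sigma$ be a finite set of *types*. Type $\sigma$ has gains $(K_\sigma,H_\sigma)$ that are *admissible*, meaning that
$$F_\sigma=A-BK_\sigma,\qquad G_\sigma=A-H_\sigma C$$
are Schur stable. The type of agent $i$ is $\sigma_i$.

> **Protocol 1: Protocol 2 of [1] with individual gains**
> $$\begin{aligned}\eta_i^+&=F_{\sigma_i}\eta_i+A\hat x_i-A\hat\zeta_i,\\ \hat x_i^+&=G_{\sigma_i}\hat x_i-BK_{\sigma_i}\hat\zeta_i+H_{\sigma_i}\zeta_i,\\ u_i&=-K_{\sigma_i}\eta_i,\qquad\rho_i=\eta_i.\end{aligned}$$

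**Problem 1.** *Determine when the gains are **compatible**, that is, when Protocol 1 gives $x_i(k)-x_j(k)\to0$ for all $i,j$, every $N$, every graph in $\mathbb G^N$, every assignment of types and all initial conditions.*

A *divergent ring* is a directed ring of integer weight, with an assignment of types, whose closed loop has an eigenvalue $|z|>1$ with an eigenvector in which the $x_i$ are not all equal. On such a ring, some difference $x_i-x_j$ grows exponentially for suitable initial conditions.

Put $e_i=x_i-\eta_i$ and $\epsilon_i=x_i-\sum_jd_{ij}x_j-\hat x_i$. In the coordinates $(e,\eta,\epsilon)$, the closed loop is
$$\begin{aligned}e_i^+&=A\Big(\sum_jd_{ij}e_j+\epsilon_i\Big),\\ \eta_i^+&=F_{\sigma_i}\eta_i+Ae_i-e_i^+,\\ \epsilon_i^+&=G_{\sigma_i}\epsilon_i+\sum_jd_{ij}(F_{\sigma_i}-F_{\sigma_j})\eta_j.\end{aligned} \tag{3}$$
These equations also hold for the limit $D=S$. Define the stable rational matrices $\beta_\sigma=(zI-G_\sigma)^{-1}B$ and
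$$E_{\sigma\tau}(z)=A\big[I+\beta_\sigma(K_\sigma-K_\tau)(zI-F_\tau)^{-1}(zI-A)\big].$$
An eigenvector of (3) with eigenvalue $|z|\ge1$ is determined by its $e$-component. Eliminating $\eta$ and $\epsilon$ turns the eigenvalue equation into
$$ze_i=\sum_jd_{ij}E_{\sigma_i\sigma_j}(z)e_j. \tag{4}$$
The same elimination, read as a Schur complement, gives the characteristic polynomial
$$\det\big(zI-[d_{ij}E_{\sigma_i\sigma_j}(z)]\big)\prod_i\det(zI-F_{\sigma_i})\det(zI-G_{\sigma_i}). \tag{5}$$
For a word $\omega=(\sigma_1,\dots,\sigma_\ell)$, put
$$W_\omega=E_{\sigma_\ell\sigma_{\ell-1}}\cdots E_{\sigma_2\sigma_1}E_{\sigma_1\sigma_\ell}.$$
Note that $E_{\sigma\sigma}=A$ and $W_\omega(\infty)=A^\ell$.

### 2.1 Rigidity of the feedback gain

Let $n_0$ be the number of eigenvalues of $A$ on the unit circle, counted with algebraic multiplicity.

**Theorem 1.** *Let Assumption 1 hold with $n_0\ge1$, and let $(K_0,H_0)$ and $(K_1,H_1)$ be admissible.*

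1. *If $K_0=K_1$, the gains are compatible.*
2. *Let $m=1$ and let $(A,B)$ be controllable. Suppose that $H_0=H_1$ or $n_0\ge2$. If $K_0\ne K_1$, there is a divergent ring.*
3. *Let $m$ be arbitrary, and fix $K_0$ and $H_0=H_1$. There is a divergent ring for every admissible $K_1$ outside a proper algebraic subset of $\mathbb R^{m\times n}$.*

We need two lemmas. Part (b) of the first is a form of the classical spectral maximum principle [12].

**Lemma 1.** *Let $W$ be a stable square rational matrix.*

*(a) If $W(\infty)=0$ and $\operatorname{sr}W(z_0)>1$ for some $|z_0|=1$, then for some $|z|>1$ a root of unity is an eigenvalue of $W(z)$.*

*(b) If $\operatorname{sr}W\le1$ on the unit circle, then $\operatorname{sr}W(z)\le1$ for all $|z|\ge1$. For these $z$, every unimodular eigenvalue of $W(\infty)$ is an eigenvalue of $W(z)$ with at least the same algebraic multiplicity.*

*Proof of Lemma 1.* (a) For $\lambda\ne0$, the function $z\mapsto\det(\lambda I-W(z))$ is not identically zero, as its value at infinity shows. By Rouché's theorem, the nonzero eigenvalues of all $W(z)$ with $|z|>1$ therefore form an open set. This set meets the unit circle, because $\operatorname{sr}W(tz_0)$ is continuous and tends to zero as $t\to\infty$. Hence it contains a root of unity.

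(b) On the unit circle, $|\operatorname{tr}W^k|$ is at most the size of $W$. The maximum principle extends this bound to $|z|\ge1$ and to infinity, which proves the first claim.

Let $|\lambda_0|=1$. Write $\det(\lambda I-W(z))=(\lambda-\lambda_0)^jq(\lambda,z)$ with $q(\lambda_0,\cdot)\not\equiv0$. If $q(\lambda_0,\infty)=0$, Rouché's theorem gives a zero of $q(\lambda,\cdot)$ near infinity for every $\lambda$ near $\lambda_0$. This is impossible for $|\lambda|>1$. So $j$ is the multiplicity of $\lambda_0$ for $W(\infty)$. ∎

**Lemma 2.** *Let Assumption 1 hold, and suppose there is no divergent ring. There is an $r_0$ with the following property. If a word $\omega$ of length $\ell$ is a concatenation of constant blocks of length at least $r_0$, then for all $|z|\ge1$ the unimodular eigenvalues of $A^\ell$ are eigenvalues of $W_\omega(z)$, with multiplicities. If $n_0=n$, it suffices that $\omega$ contain one constant block of length $n+1$.*

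*Proof of Lemma 2.* Let $\kappa$ bound all $\|E_{\sigma\tau}(z)\|$ on $|z|\ge1$. Choose $r_0\ge n+1$ such that $\kappa\|F_\sigma^{r-1}\|\le\frac12$ for all $r\ge r_0$ and all $\sigma$. By Lemma 1(b), it suffices to show that $\operatorname{sr}W_\omega\le1$ on the unit circle.

Suppose not. By Lemma 1(a), there are $|z|>1$ and $t\ge1$ such that $(z^{-\ell}W_\omega(z))^t$ has the eigenvalue $1$. Assign types around a ring by repeating $\omega$ a total of $t$ times. For $D=S$, equation (4) reads
$$ze_i=E_{\sigma_i\sigma_{i-1}}(z)e_{i-1}, \tag{6}$$
and it has a nonzero solution. For large integer weights $a$, the closed loop therefore has eigenvalues $z_a\to z$. Since no ring diverges, the corresponding unit eigenvectors have equal $x_i$. Along a subsequence they converge to an eigenvector for $D=S$ with $x_i=x$ for all $i$.

Consider a block of type $\sigma$ and length $r\ge n+1$ that starts at agent $i$. For $0\le j<r$,
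$$e_{i+j}=(A/z)^je_i,\qquad (zI-A)x=-BK_\sigma(x-e_{i+j}).$$
Subtracting consecutive equations gives $BK_\sigma A^j(A-zI)e_i=0$ for $0\le j<n$. Since $A-zI$ is invertible, $e_i$ lies in the unobservable subspace of $(BK_\sigma,A)$. On that subspace $A=F_\sigma$.

If all blocks have length at least $r_0$, it follows that $\|e_{i+r}\|\le\frac12\|e_i\|$ for every block. Going around the ring gives $e=0$. If $n_0=n$, the unobservable subspace is zero because $F_\sigma$ is Schur stable. Then $e_i=0$, and (6) again gives $e=0$. In both cases the eigenvector vanishes, a contradiction. ∎

*Proof of Theorem 1.* **Part 1.** The last sum in (3) vanishes, so $\epsilon_i\to0$. We then argue as in [1]. The differences $e_i-e_N$ are governed by $\tilde D\otimes A$ with a vanishing input, where $\tilde D$ has the eigenvalues of $D$ other than $1$. Hence they tend to zero. It follows that $Ae_i-e_i^+\to0$, so $\eta_i\to0$ and $x_i-x_j\to0$.

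**An identity.** For the other parts, suppose there is no divergent ring. Put
$$\Delta=K_1-K_0,\qquad c_\sigma=\Delta(zI-F_\sigma)^{-1}(zI-A),\qquad h=\Delta(zI-F_0)^{-1}B.$$
The relation $zI-A=zI-F_0-BK_0$ and the resolvent identity give
$$c_0=\Delta-hK_0,\qquad c_0-c_1=hc_1. \tag{7}$$
The word consisting of $s$ ones followed by $r$ zeros has
$$W_\omega=A^r(I-\beta_0c_1)A^s(I+\beta_1c_0).$$
Thus $\operatorname{tr}W_\omega-\operatorname{tr}A^{r+s}=\Gamma(A^r,A^s)$, where, for polynomials $X,Y$ in $A$,
$$\Gamma(X,Y)=\operatorname{tr}\big[c_0XY\beta_1-c_1XY\beta_0-(c_1Y\beta_1)(c_0X\beta_0)\big].$$

Fix $|z|\ge1$ and $s\ge r_0$, and let $r\to\infty$. By Lemma 2, $W_\omega(z)$ has the $n_0$ unimodular eigenvalues of $A^{r+s}$. If $n_0<n$, the exterior power $\wedge^{n_0+1}A$ is Schur stable, so $\wedge^{n_0+1}W_\omega(z)\to0$. The product of the $n_0$ unimodular eigenvalues with any remaining one is an eigenvalue of this exterior power. Hence the remaining eigenvalues tend to zero, and $\Gamma(A^r,A^s)\to0$.

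Let $\Pi$ be the spectral projection of $A$ for the unit circle. Then $\Gamma(A^r\Pi,A^s)\to0$ as well. This is an exponential polynomial in $r$ with unimodular bases, so it vanishes for all $r\ge0$.

Let $\mathcal P=\{f(A)\Pi: f\text{ a complex polynomial}\}$. Since $A$ is invertible on the range of $\Pi$, each element of $\mathcal P$ is a linear combination of powers $A^s$ with $s\ge r_0$. By bilinearity,
$$\Gamma(X,Y)=0\qquad\text{for all }X,Y\in\mathcal P\text{ and }|z|\ge1. \tag{8}$$

**Part 2.** Assume $\Delta\ne0$. Let $v$ be a right eigenvector and $\psi$ a left eigenvector (a row) for a unimodular eigenvalue $\mu$ of $A$. We claim that
$$\psi\beta_\sigma\not\equiv0,\qquad c_\sigma v\not\equiv0. \tag{9}$$
The first claim holds because $\psi B\ne0$. If the second failed, $\Delta$ would vanish on the span of the vectors $F_\sigma^jv$. This span contains $(\mu I-F_\sigma)v=BK_\sigma v\ne0$, and hence the column $B$. By controllability it is $\mathbb C^n$, which contradicts $\Delta\neq0$.

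Each eigenvalue of $A$ has a single Jordan block, so $v\psi\in\mathcal P$. If $n_0\ge2$, there are two such matrices $X=v\psi$ and $Y=v'\psi'$ with $XY=0$. Indeed, take two different unimodular eigenvalues, or take the same one twice if its block has size at least two. Then (8) gives
$$(c_1v')(\psi'\beta_1)(c_0v)(\psi\beta_0)\equiv0,$$
which contradicts (9).

If $n_0=1$, then $\beta_0=\beta_1=:\beta$, and we may normalize so that $\Pi=v\psi$. Take $X=Y=\Pi$ in (8), use (7), and cancel $(c_1v)(\psi\beta)$. This yields
$$h=(c_0v)(\psi\beta).$$
The function $c_0v$ vanishes at $z=\mu$. Hence $h(\mu)=0$, and (7) gives $\Delta v=0$. The last display becomes $h\,(1+K_0v\,\psi\beta)\equiv0$. Since $\beta(\infty)=0$, we get $h\equiv0$. Controllability then gives $\Delta=0$, a contradiction.

**Part 3.** Again $\beta_0=\beta_1=\beta$. Take a left eigenvector $\psi$ for a unimodular eigenvalue $\mu$. By stabilizability there is $b\in\mathbb C^m$ with $\psi Bb=1$. The function $\gamma=\psi\beta b$ is not identically zero and has no pole at $\mu$. Fix $|z|>1$ with $\gamma(z)\notin\{0,(z-\mu)^{-1}\}$.

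For admissible $K_1$ we have $\det(I+h)=\det(zI-F_1)/\det(zI-F_0)\ne0$ and $c_1=(I+h)^{-1}c_0$. Both $h$ and $c_0$ are linear in $\Delta$. Therefore
$$\Psi(\Delta)=\det(I+h)\,\Gamma(\Pi,\Pi)$$
is a polynomial in the entries of $\Delta$. By (8), it vanishes whenever there is no divergent ring.

Evaluate $\Psi$ at the complex matrix $\Delta=t\,b\psi(zI-F_0)/(z-\mu)$ with $t\ne0$ small. There
$$c_0=t\,b\psi,\qquad h=\frac{t\,b\psi B}{z-\mu},\qquad \det(I+h)\,c_1=t\,b\psi.$$
Since $\psi\Pi=\psi$, we obtain
$$\Psi=t^2\gamma\big((z-\mu)^{-1}-\gamma\big)\ne0.$$
So $\Psi$ is a nonzero polynomial, and its real zeros form a proper algebraic set. ∎

**Remark 1.** Large weights are not essential. Replace each node of a ring of weight $a$ by $a$ copies, and give each copy a unit-weight edge from every copy of its predecessor. The states in which all copies agree form an invariant subspace carrying the ring dynamics. Divergence thus also occurs on strongly connected unweighted graphs.

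**Remark 2.** Parts 2 and 3 also apply to the target model of the heterogeneous Protocol 3 of [1]. That model is invertible and has no invariant zeros, so an eigenvector with $x_i\ne x_j$ has $y_i\ne y_j$. A divergent ring therefore also violates output synchronization.

### 2.2 Agents with all eigenvalues on the unit circle

With several inputs, distinct gains can be compatible. For example, take $A=B=C=H_\sigma=I$ and upper triangular $K_\sigma$ with unit diagonal, and apply the proof of Theorem 1(1) one coordinate at a time. When $n_0=n$, all compatible families can be characterized.

**Theorem 2.** *Let Assumption 1 hold with $n_0=n$, and let $\nu$ admissible pairs of gains be given. The following are equivalent.*

1. *The gains are compatible.*
2. *There is no divergent ring.*
3. *$\operatorname{tr}W_\omega(z)\equiv\operatorname{tr}A^\ell$ for every word $\omega$ of length $\ell\le\nu^2n^2+n$.*
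4. *For every graph and every assignment of types, the closed-loop characteristic polynomial is*
$$\det(zI-D\otimes A)\prod_i\det(zI-F_{\sigma_i})\det(zI-G_{\sigma_i}).$$

*Proof of Theorem 2.* The implication 1⇒2 is clear.

2⇒3. Appending $r\ge n$ copies of the last letter of $\omega$ replaces $W_\omega$ by $A^rW_\omega$. By Lemma 2, $\operatorname{tr}[A^r(W_\omega-A^\ell)]=0$ for all $r\ge n$. Since $A$ is invertible, $I$ is a linear combination of these powers $A^r$.

3⇒4. Fix $|z|\ge1$. Let $\mathbf E_\sigma$ be the $\nu n\times\nu n$ matrix whose block row $\sigma$ is $(E_{\sigma\tau}(z))_{\tau\in\Sigma}$ and whose other block rows vanish. Then $\operatorname{tr}W_\omega=\operatorname{tr}(\mathbf E_{\sigma_\ell}\cdots\mathbf E_{\sigma_1})$.

Consider the span of the products of length $1,\dots,\ell$ of the matrices $\operatorname{diag}\{\mathbf E_\sigma,A\}$. It grows strictly with $\ell$ until it becomes stationary, and its dimension is at most $\nu^2n^2+n$. The identity in statement 3 is a linear condition on these products, so it holds for all words. Expanding the trace over closed walks gives
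$$\operatorname{tr}\big([d_{ij}E_{\sigma_i\sigma_j}(z)]^k\big)=\operatorname{tr}\big((D\otimes A)^k\big)\qquad(k\ge1).$$
The two matrices thus have the same eigenvalues, and (5) gives statement 4.

4⇒1. For a graph in $\mathbb G^N$, exactly $n$ closed-loop eigenvalues lie outside the open unit disc. The invariant subspace $\{x_1=\dots=x_N,\ \eta=\hat x=0\}$ accounts for all of them. Every trajectory therefore approaches this subspace. ∎

### 2.3 General agents

Once stable modes are allowed, no finite test exists.

**Theorem 3.** *In each of the following cases there are a fixed agent satisfying Assumption 1 with $n_0=1$, and a fixed common observer gain, for which the stated question is undecidable.*

1. *($n=141$.) Are two given rational admissible feedback gains compatible?*
2. *($n=246$.) Do four given rational admissible feedback gains achieve state synchronization for every assignment of types on every connected undirected graph ($a_{ij}=a_{ji}$)?*

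*In both cases, the size of the smallest failing network is not bounded by any computable function of the gains.*

The next lemma is the reduction of Blondel and Tsitsiklis [13], applied to the small automata of Rote [14].

**Lemma 3.** *No algorithm distinguishes the following two cases for rational $35\times35$ matrices $M_0,M_1$: (B) the set of all their products is bounded; (U) some product has spectral radius greater than one.*

*Proof of Lemma 3.* Let $P_1,\dots,P_4$ be rational stochastic $7\times7$ matrices, $\pi$ a rational probability row vector and $f$ the first unit vector. By [14, Theorem 1(a)], it is undecidable whether $\pi Pf>1/7$ for some product $P$ of these matrices, the empty product included.

Put $P_5=7f\pi$, so that $P_5PP_5=(7\pi Pf)P_5$. If no such $P$ exists, all products of $P_1,\dots,P_5$ have entries in $[0,7]$. Otherwise $PP_5$ has the eigenvalue $7\pi Pf>1$.

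Let $M_0=\operatorname{diag}\{P_1,\dots,P_5\}$ and let $M_1$ permute the five blocks cyclically. Each nonzero block of a product of $M_0,M_1$ is a product of the $P_j$. Conversely, using the matrices $M_1^jM_0M_1^{5-j}$, every product of the $P_j$ occurs as a block of a block diagonal product of $M_0,M_1$. The two alternatives thus give (B) and (U). ∎

*Proof of Theorem 3.* **The agent.** Write the state as $x=(x^0,\dots,x^4)$, with $x^0\in\mathbb R$, $x^1,x^2,x^3\in\mathbb R^{35}$ and $x^4\in\mathbb R^q$. For $\delta\in\{0,1\}$ and matrices $Q_\sigma,R_\sigma$ chosen below, define
$$Ax=(x^0,0,x^1,\delta x^2,0),\qquad F_\sigma x=(0,Q_\sigma x^4,0,x^2,R_\sigma x^3).$$
Take $B=C=I$, $H_\sigma=A$ and $K_\sigma=A-F_\sigma$. Then $G_\sigma=0$ and $F_\sigma$ is nilpotent, so the gains are admissible. Component $0$ is a decoupled integrator with common gains, and it synchronizes.

For the other components, consider an eigenvector of (3) with eigenvalue $z\ne0$. Stack each component over the agents, write $D$ for $D\otimes I$, and put $\mathcal Q=\operatorname{diag}\{Q_{\sigma_i}\}$, $\mathcal R=\operatorname{diag}\{R_{\sigma_i}\}$ and $g=e^2$. The eigenvalue equations are equivalent to $e^1=e^4=\epsilon^2=\epsilon^3=0$ together with
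$$\begin{gathered}\epsilon^1=zg,\qquad ze^3=\delta Dg,\qquad \eta^2=-g,\qquad z\eta^3=-D^\delta g,\\ z\eta^4=\mathcal R\eta^3,\qquad z\eta^1=\mathcal Q\eta^4,\\ z\epsilon^4=(\mathcal RD-D\mathcal R)\eta^3,\qquad z\epsilon^1=(\mathcal QD-D\mathcal Q)\eta^4.\end{gathered}$$
All components are determined by $g$, and the only remaining condition is
$$\mathcal Lg=-z^4g,\qquad\text{where}\quad\mathcal L=(\mathcal QD-D\mathcal Q)\mathcal RD^\delta.$$

Suppose all $x_i$ were equal. Then $\eta_i^4=x_i^4$ and $Q_{\sigma_i}\eta_i^4=zx_i^1$ would not depend on $i$. This gives $\epsilon^1=0$, so $g=0$, which is impossible. Hence state synchronization holds if and only if $\operatorname{sr}\mathcal L<1$.

**Part 1.** Take $\delta=1$, $q=35$, $\Sigma=\{0,1\}$, $Q_\sigma=\sigma I$ and $R_\sigma=M_\sigma$. The blocks of $\mathcal L$ are
$$\mathcal L_{il}=\sum_jd_{ij}d_{jl}(\sigma_i-\sigma_j)M_{\sigma_j}.$$
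Let $D'$ be the off-diagonal part of $D$. In case (B) there is a constant $c$ with $\|(\mathcal L^k)_{il}\|\le c\,((D'D)^k)_{il}$ for all $k$. All row sums of $D'D$ are less than one. Hence $\operatorname{sr}\mathcal L<1$ on every graph.

In case (U), let $\operatorname{sr}(M_{\tau_t}\cdots M_{\tau_1})>1$. On a directed ring with $2t$ nodes, set $\sigma_{2j-1}=\tau_j$ and $\sigma_{2j}=1-\tau_j$. For $D=S$ we have $(\mathcal Lg)_{2j}=\pm M_{\tau_j}g_{2j-2}$, so $\operatorname{sr}\mathcal L>1$. By continuity, this persists for large finite weight.

**Part 2.** Take $\delta=0$, $q=140$ and $\Sigma=\{0,1,2,3\}$. Put
$$Z_{20}=2M_0,\qquad Z_{21}=2M_1,\qquad Z_{32}=Z_{03}=Z_{13}=2I,$$
and let all other $Z_{\sigma\tau}$ vanish. Let $R_\tau$ embed $\mathbb R^{35}$ as block $\tau$ of $\mathbb R^{140}$, and let $Q_\sigma=(Z_{\sigma0}\ \cdots\ Z_{\sigma3})$. Then $\mathcal L_{ij}=d_{ij}Z_{\sigma_i\sigma_j}$.

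Call $(i,j)$ *forward* if $\sigma_i\sigma_j$ is one of the five index pairs above. Let $\vec D$ retain only the forward entries of $D$. An undirected edge is forward in at most one direction. A Perron vector $v\ge0$ of $\vec D$ therefore satisfies
$$\operatorname{sr}(\vec D)\sum_i(1+d_{in}(i))v_i^2=\sum_{(i,j)\text{ forward}}a_{ij}v_iv_j\le\frac12\sum_id_{in}(i)v_i^2.$$
Thus $\operatorname{sr}\vec D<\frac12$. In case (B), $\|(\mathcal L^k)_{ij}\|\le c\,2^k(\vec D^k)_{ij}$, so $\operatorname{sr}\mathcal L<1$ on every undirected graph.

In case (U), take the undirected cycle of weight $a$ with types $\tau_1,2,3,\tau_2,2,3,\dots,\tau_t,2,3$. Then
$$\operatorname{sr}\mathcal L=\frac{2a}{1+2a}\operatorname{sr}(M_{\tau_t}\cdots M_{\tau_1})^{1/(3t)},$$
which exceeds one for large $a$. Lemma 3 now gives both undecidability claims.

Finally, fix $N$ and the assignment of types. The existence of allowed weights with $\operatorname{sr}\mathcal L\ge1$ is a first-order statement over the reals, so it is decidable by Tarski's theorem. A computable bound on $N$ would therefore decide both questions. ∎

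### 2.4 Protocol design

The obstruction is the last sum in (3). It arises because the observer of agent $i$ treats the inputs of its neighbors as if they were generated with $K_{\sigma_i}$. Transmitting $u_i$ as well, as in [2], removes the sum but enlarges the message. The following protocol keeps the order $2n$ and the message size $n$. It observes the relative values of $x_i-\eta_i$, an idea from observer-type protocols [15].

> **Protocol 2: Scale-free design with individual feedback gains**
> $$\begin{aligned}\eta_i^+&=(A-BK_{\sigma_i})\eta_i+A\hat x_i,\\ \hat x_i^+&=(A-HC)\hat x_i+H\zeta_i-\hat\zeta_i,\\ u_i&=-K_{\sigma_i}\eta_i,\qquad\rho_i=A\hat x_i+HC\eta_i.\end{aligned}$$

**Theorem 4.** *Let Assumption 1 hold and let every pair $(K_\sigma,H)$ be admissible. Then Protocol 2 achieves state synchronization for every $N$, every graph in $\mathbb G^N$ and every assignment of types.*

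*Proof of Theorem 4.* Put $e_i=x_i-\eta_i$ and $\epsilon_i=e_i-\sum_jd_{ij}e_j-\hat x_i$. Then $e_i^+=A(e_i-\hat x_i)$, which gives the first two equations of (3). Substituting (2) gives $\epsilon_i^+=(A-HC)\epsilon_i$. The proof of Theorem 1(1) now applies. ∎

## 3 Heterogeneous MAS with Individually Designed Protocols

We now let both the agent and its protocol depend on the type. Put $w_i=(y_i,\rho_i)$, which has the same dimension for all types. Any linear time-invariant agent, introspective or not, together with a protocol of the form allowed in Problem 2 of [1], can be written as
$$\xi_i^+=\mathsf A_{\sigma_i}\xi_i+\mathsf B_{\sigma_i}\Big(w_i-\sum_jd_{ij}w_j\Big),\qquad w_i=\mathsf C_{\sigma_i}\xi_i. \tag{10}$$

**Assumption 2.** *The set $\Sigma$ is finite, and each $(\mathsf C_\sigma,\mathsf A_\sigma)$ is detectable.*

Detectability can be arranged by deleting unobservable states, which does not change $w_i$.

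**Problem 2.** *Determine when the types are **compatible**, that is, when (10) gives $w_i(k)-w_j(k)\to0$ for all $i,j$, every $N$, every graph in $\mathbb G^N$, every assignment of types and all initial conditions.*

Let $\mathcal X_\sigma$ be the spectral subspace of $\mathsf A_\sigma$ for $|z|\ge1$. Define
$$\begin{gathered}\mathcal B_\sigma=\{(\mathsf C_\sigma\mathsf A_\sigma^k\xi)_{k\ge0}:\xi\in\mathcal X_\sigma\},\\ \Phi_\sigma=\mathsf A_\sigma+\mathsf B_\sigma\mathsf C_\sigma,\qquad T_\sigma(z)=-\mathsf C_\sigma(zI-\Phi_\sigma)^{-1}\mathsf B_\sigma.\end{gathered}$$
By detectability, $\dim\mathcal B_\sigma=\dim\mathcal X_\sigma$.

**Theorem 5.** *Under Assumption 2, the types are compatible if and only if*

1. *each $\Phi_\sigma$ is Schur stable;*
2. *$\mathcal B_\sigma$ does not depend on $\sigma$;*
3. *$\operatorname{jsr}\{T_\sigma(z):\sigma\in\Sigma\}\le1$ for every $|z|=1$.*

Condition 2 is the internal model principle of [6]. At each frequency of the internal model, every $T_\sigma(z)$ has the eigenvalue $1$, so a strict small-gain argument is unavailable. The next two lemmas replace it. We write $m_1(M)$ for the algebraic multiplicity of $1$ as an eigenvalue of $M$.

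We use two known facts about finite families of complex matrices.

- The joint spectral radius is the supremum of $\operatorname{sr}(M_{\sigma_\ell}\cdots M_{\sigma_1})^{1/\ell}$ over all words [16].
- If the family has no common nontrivial invariant subspace and its joint spectral radius is at most one, some norm makes all its members nonexpansive [17].

**Lemma 4.** *Let $T$ be a stable square rational matrix with $T(\infty)=0$ and $\operatorname{sr}T\le1$ on the unit circle. For $|z_0|=1$, the order of vanishing of $\det(I-T)$ at $z_0$ equals $m_1(T(z_0))$.*

*Proof of Lemma 4.* Lemma 1(b), applied to $zT$, gives $\operatorname{sr}T(z)\le1/|z|$ for $|z|\ge1$. Put $z=z_0e^u$. The $m_1(T(z_0))$ eigenvalues that tend to $1$ as $u\to0$ have Puiseux expansions $1+cu^\alpha+o(|u|^\alpha)$, with $c\ne0$ and rational $\alpha>0$. None is constant, since each has modulus at most $e^{-u}$ for $u>0$. This bound also gives $\alpha\le1$.

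Suppose $\alpha<1$, with reduced denominator $b\ge2$. Continuation around $u=0$ produces eigenvalues with leading coefficients $ce^{2\pi\mathrm ij\alpha}$ for $0\le j<b$. All have modulus at most one when $\operatorname{Re}u>0$. Hence
$$\operatorname{Re}\big(ce^{2\pi\mathrm ij\alpha}e^{\mathrm i\alpha\theta}\big)\le0\qquad\text{for }|\theta|<\pi/2.$$
These $b$ numbers sum to zero, so each vanishes for all such $\theta$. This contradicts $c\ne0$.

So every exponent equals one. The order of $\det(I-T)$ is the sum of the exponents. ∎

**Lemma 5.** *Let $\operatorname{jsr}\{M_1,\dots,M_N\}\le1$, and let the graph have a directed spanning tree with root $r$. Then $\mathcal M=\operatorname{diag}\{M_i\}(D\otimes I)$ satisfies $m_1(\mathcal M)\le m_1(M_r)$.*

*Proof of Lemma 5.* Both sides are additive over the diagonal blocks of a common block triangular form of the $M_i$. We may thus assume that there is no common nontrivial invariant subspace, and choose a norm with all $\|M_i\|\le1$. Then $\mathcal M$ is nonexpansive in the norm $\max_i\|v_i\|$, so $m_1(\mathcal M)=\dim\ker(I-\mathcal M)$.

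The limit $\Pi_r=\lim_t t^{-1}\sum_{k<t}M_r^k$ exists and maps into $\ker(I-M_r)$. It suffices to show that $v\mapsto\Pi_rv_r$ is injective on $\ker(I-\mathcal M)$.

Let $v_i=M_i\sum_jd_{ij}v_j$ with $\max_i\|v_i\|=1$. If $\|v_i\|=1$, then $\|v_j\|=1$ whenever $d_{ij}>0$. Following the tree backwards gives $\|v_r\|=1$. Choose a linear functional $\phi$ with $\|\phi\|\le1$ and $\phi(v_r)=1$. Then
$$1=\sum_jd_{rj}\,\phi(M_rv_j)$$
is a convex combination of points of the closed unit disc. Since $d_{rr}>0$, we get $\phi(M_rv_r)=1$.

The functional $\phi M_r$ thus has the same properties as $\phi$. By induction, $\phi(M_r^kv_r)=1$ for all $k$. Hence $\phi(\Pi_rv_r)=1$, and $\Pi_rv_r\neq0$. ∎

*Proof of Theorem 5.* Put $\mathcal T=\operatorname{diag}\{T_{\sigma_i}\}(D\otimes I)$. The characteristic polynomial of (10) is
$$\det(I-\mathcal T(z))\prod_i\det(zI-\Phi_{\sigma_i}). \tag{11}$$

**Necessity.** On a ring of weight $a$ with two agents of type $\sigma$, the state difference is governed by $\mathsf A_\sigma+\frac{2a}{1+a}\mathsf B_\sigma\mathsf C_\sigma$. By synchronization and detectability, this matrix is Schur stable. Taking $a=1$ gives condition 1. Letting $a\to0$ gives $\operatorname{sr}\mathsf A_\sigma\le1$.

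Next take a single edge from agent 1, of type $\sigma$, to agent 2, of type $\tau$. The closed-loop spectral subspace for $|z|\ge1$ projects onto $\mathcal X_\sigma$. On this subspace $w_2-w_1$ tends to zero, and so vanishes identically. Agent 2 then moves freely in $\mathcal X_\tau$. Thus $\mathcal B_\sigma\subseteq\mathcal B_\tau$, and symmetry gives condition 2.

Suppose condition 3 fails. Then some product $T=T_{\sigma_\ell}\cdots T_{\sigma_1}$ has spectral radius greater than one at a point of the unit circle. By Lemma 1(a), $T(z)^t$ has the eigenvalue $1$ for some $|z|>1$ and $t\ge2$. Repeat the word $t$ times around a ring. For $D=S$, the polynomial (11) vanishes at $z$. For large finite weight, the closed loop therefore has an eigenvalue outside the closed unit disc.

By synchronization, a corresponding eigenvector has equal $w_i$. The coupling in (10) then vanishes, so this eigenvalue belongs to some $\mathsf A_\sigma$. This contradicts $\operatorname{sr}\mathsf A_\sigma\le1$.

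**Sufficiency.** Fix a graph in $\mathbb G^N$ whose spanning tree has a root of type $\sigma$. The $(i,j)$ block of $\mathcal T^k$ has norm at most $(D^k)_{ij}$ times the largest norm of a product of $k$ matrices $T_\tau$. By condition 3, $\operatorname{sr}\mathcal T\le1$ on the unit circle. Lemma 1(b), applied to $z\mathcal T$, gives $\operatorname{sr}\mathcal T(z)<1$ for $|z|>1$. By (11) and condition 1, no closed-loop eigenvalue lies outside the closed unit disc.

For $|z_0|=1$, Lemmas 4 and 5 give
$$\operatorname{ord}_{z_0}\det(I-\mathcal T)=m_1(\mathcal T(z_0))\le m_1(T_\sigma(z_0))=\operatorname{ord}_{z_0}\det(I-T_\sigma).$$
By (11), the left side is the multiplicity of $z_0$ in the closed loop. By (11) with $N=1$, the right side is its multiplicity for $\mathsf A_\sigma$. So the closed-loop spectral subspace for $|z|\ge1$ has dimension at most $\dim\mathcal B_\sigma$.

By condition 2, each sequence in $\mathcal B_\sigma$ is generated by a free motion of every type. These motions form a closed-loop trajectory with $w_1=\dots=w_N$. Such trajectories fill a subspace of dimension $\dim\mathcal B_\sigma$ inside that spectral subspace, and hence all of it. Every trajectory therefore approaches a synchronized one. ∎

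**Remark 3.** If $w_i$ is scalar, condition 3 reads $\max_\sigma|T_\sigma(z)|\le1$. Single-output non-collaborative types that are individually scale-free and have the same $\mathcal B_\sigma$ are therefore always compatible. Theorem 1 shows that collaboration can destroy this property.

**Remark 4.** For the networks in the proof of Theorem 3, Problems 1 and 2 coincide, since $y_i=x_i$ and state synchronization implies $\eta_i\to0$. So Problem 2 with rational data is undecidable for two types. For one type, the conditions of Theorem 5 are semialgebraic and hence decidable.

## 4 Numerical Example

Consider single integrators, $A=B=C=1$, with $H=1$, $K_0=1$ and $K_1=1+\Delta$, where $|\Delta|<1$. Either gain, used by all agents, gives a scale-free protocol by [1]. Direct computation gives
$$E_{01}E_{10}=1+\frac{\Delta^2(z-1)}{z^3(z+\Delta)}.$$

- *Case I.* Two agents of different types run Protocol 1 with $a_{12}=a_{21}=1$. By (5), the characteristic polynomial is
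$$(z-1)\big[z^4(z+\Delta)-\Delta^2/4\big].$$
For $K_1=0.1$ it has a real root near $1.06$, and the agents move apart exponentially.

- *Case II.* Six agents of alternating types run Protocol 1 on a directed ring. For $D=S$, equation (6) gives $z^6=(E_{01}E_{10})^3$. The root near $e^{2\pi\mathrm i/3}$ satisfies
$$|z|=1+\tfrac34\Delta^2+O(\Delta^3).$$
Every sufficiently small nonzero mismatch therefore destabilizes this ring once its weight is large enough.

- *Case III.* The network and gains are those of Case I, but the agents run Protocol 2. The characteristic polynomial is now $z^4(z-0.9)(z-1)$, and the agents synchronize.

## References

[1] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel. Scale-free collaborative protocol design for synchronization of homogeneous and heterogeneous discrete-time multi-agent systems. arXiv:2004.09498, 2020.

[2] Z. Liu, A. Saberi, A. A. Stoorvogel and D. Nojavanzadeh. State synchronization for homogeneous networks of non-introspective agents in presence of input saturation: a scale-free protocol design. arXiv:1908.06535, 2019.

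[3] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel. State synchronization of discrete-time multi-agent systems in presence of unknown nonuniform communication delays: a scale-free protocol design. arXiv:2102.05798, 2021.

[4] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh. Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

[5] Z. Liu, A. Saberi and A. A. Stoorvogel. Scale-free noncollaborative linear protocol design for a class of homogeneous multi-agent systems. *IEEE Trans. Automat. Control*, 69:3333–3340, 2024.

[6] P. Wieland, R. Sepulchre and F. Allgöwer. An internal model principle is necessary and sufficient for linear output synchronization. *Automatica*, 47, 2011.

[7] I. Lestas and G. Vinnicombe. Heterogeneity and scalability in group agreement protocols: beyond small gain and passivity approaches. *Automatica*, 46, 2010.

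[8] A. V. Proskurnikov and M. Mazo Jr. Simple synchronization protocols for heterogeneous networks: beyond passivity. arXiv:1703.02937, 2017.

[9] D. Wang, W. Chen and L. Qiu. Synchronization of diverse agents via phase analysis. arXiv:2211.04261, 2022.

[10] E. Tegling, B. Bamieh and H. Sandberg. Scale fragilities in localized consensus dynamics. *Automatica*, 153, 2023.

[11] G. Rödönyi. Heterogeneous string stability of unidirectionally interconnected MIMO LTI systems. *Automatica*, 103, 2019.

[12] B. Aupetit. *A Primer on Spectral Theory*. Springer, 1991.

[13] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.*, 41:135–140, 2000.

[14] G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198, 2024.

[15] Z. Li, Z. Duan and G. Chen. Consensus of discrete-time linear multi-agent systems with observer-type protocols. arXiv:1102.5599, 2011.

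[16] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 166:21–27, 1992.

[17] L. Elsner. The generalized spectral-radius theorem: an analytic-geometric proof. *Linear Algebra Appl.*, 220:151–159, 1995.
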